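# Global stability and starvation in Fair dual congestion control with local traffic: a sharp threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the $\alpha$-fair dual algorithms, which include the Proportionally fair and TCP fair controllers, on networks with constant delays. We assume that, at equilibrium, at least a share $\theta$ of each link is used by flows that cross no other link and whose round-trip time, multiplied by the normalized link gain, is at most $g$. All other routes and delays are unrestricted. For $\theta\ge 1/2$ and $g\le1$, every such network is locally stable. The non-linear behavior is governed by a different boundary, $\theta^*(g)=W/(1+W)$, where $W$ is the overshoot factor of Hutchinson's equation with gain $g$. If $\theta>\theta^*(g)$, every flow eventually keeps a fraction of its fair rate that depends only on $\theta$ and $g$. If $\theta\ge\theta^*(g)$ and $g\le 2/3$, the fair allocation is globally asymptotically stable. If $1/2\le\theta<\theta^*(g)$ and $g\le 1$, there are locally stable networks, with suitably chosen weights, in which almost all multi-link traffic can be held forever below any prescribed fraction of its fair rate. At $\theta=1/2$, the largest $g$ that ensures local stability of all these networks is $1$, and the largest that ensures global stability is $1/e$.

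## 1. Introduction

Dual congestion control algorithms implement a notion of fairness through prices, which links compute from delayed measurements of their load [8]. The fairness is a property of the equilibrium. Whether users actually receive their fair rates depends on the non-linear dynamics.

On one link with one delay, these algorithms lose stability through a super-critical Hopf bifurcation [11]. With two delays, Abuthahir and Raina [1] found numerically that the TCP fair and Delay dual algorithms can bifurcate sub-critically, while their calculations for Proportional fairness gave only super-critical bifurcations. They recommended Proportional fairness as a way to avoid large oscillations, and proposed extending the analysis to multiple links and delays. In this paper, we ask when a network of Fair dual controllers is safe from such oscillations, and what happens to fairness when it is not.

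Our starting point is a feature of the Proportionally fair model in [1]. If the faster of the two users has a short enough delay, the equilibrium is locally stable however slow the other user is. We therefore consider networks in which a share $\theta$ of every link carries fast, single-link traffic, and we leave the remaining traffic arbitrary.

The standard local conditions for networks bound the gain in terms of the average round-trip time [8, 9]. Global conditions are known for a single link [15, 16]. On networks, there are delay-dependent global conditions [10], and delay-independent ones for primal algorithms [18]. The closest mathematical work concerns systems with a dominant self-regulating term. Hofbauer and So [6] showed that diagonal dominance makes off-diagonal delays harmless. Small delays in the dominant term were allowed by Győri [3], under a scalar condition of $1/e$ type, and by So, Tang and Zou [12, 14], under conditions of $3/2$ type. These small-delay results give sufficient conditions for linear or Lotka–Volterra interactions.

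For Fair dual networks, we obtain a threshold $\theta^*(g)$ that is sharp. For $g\le2/3$, it is the exact boundary of global stability over our class of networks. For $g\le 1$, it separates a network-independent guarantee for every flow from the possibility of permanent starvation. Linearization does not detect this boundary. We also show that adding one link to the model of [1] can produce a large periodic solution at any gain $g\in(1/e,1]$, where the equilibrium is still stable.

Our local analysis is a diagonal dominance argument in the style of [6]. The global analysis builds on the method of bounding functions of Wright [17]. The starvation network is inspired by the amplifying chains used in adversarial queueing [2].

Section 2 describes the models and defines the threshold. Sections 3 and 4 treat local and global stability. Section 5 constructs the oscillating networks, and Section 6 summarizes. Three results on scalar equations are proved in the Appendix.

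## 2. Models

### 2.1. A single link with two delays

The Proportionally fair model of [1] is
$$\dot p(t)=\kappa p(t)\Big(\frac1{p(t-\tau_1)}+\frac1{p(t-\tau_2)}-C\Big).$$
By a theorem of Stépán [13], as applied in [1], its equilibrium is exponentially stable if and only if
$$\kappa C\tau_1<\frac{\vartheta}{\sin\vartheta},\qquad \vartheta=\frac{\pi\tau_1}{\tau_1+\tau_2}.\tag{1}$$
The equilibrium is unstable just beyond this bound, and the bound decreases to $1$ as $\tau_2\to\infty$.

### 2.2. Networks

Consider finitely many links $j$ and flows $r$, and write $j\in r$ if $r$ uses $j$. The forward and return delays $T_{rj},T_{jr}\ge0$ sum to the round-trip time $T_r$. For a fixed $\alpha>0$, the Fair dual algorithm [8] is
$$\dot p_j(t)=\kappa_jp_j(t)\Big(\sum_{r\ni j}x_r(t-T_{rj})-C_j\Big),\qquad x_r(t)=\Big(\frac{w_r}{\sum_{j\in r}p_j(t-T_{jr})}\Big)^{1/\alpha}.\tag{2}$$
Proportional fairness has $\alpha=w_r=1$, and TCP fairness has $\alpha=2$, $w_r=T_r^{-2}$. Initial prices are continuous and positive. Prices decay at most exponentially, so solutions exist for all $t\ge0$. Let $\gamma_j=\kappa_jC_j/\alpha$ be the normalized gain.

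Given $g>0$, call a flow *short at $j$* if it uses only link $j$ and $\gamma_jT_r\le g$.

**Definition.** For $0<\theta<1$, the class $\mathcal N(\theta,g)$ consists of the networks (2) that have a positive equilibrium $(p^*,x^*)$ at which, on every link $j$, the short flows carry at least $\theta C_j$.

The class shrinks as $\theta$ grows. Membership can be certified without computing the equilibrium. Indeed $x_r^*\le(w_r/p_j^*)^{1/\alpha}$ for $j\in r$, with equality for single-link flows. So it suffices that short flows contribute a fraction $\theta$ of $\sum_{r\ni j}w_r^{1/\alpha}$. For Proportional fairness, this is a count of users.

Put
$$k=\frac{1-\theta}{\theta},\qquad N_j=\theta\Big(\frac{p_j^*}{p_j}\Big)^{1/\alpha},\qquad Y_r=\theta\frac{x_r}{x_r^*},\qquad q_r^*=\sum_{j\in r}p_j^*,\qquad\rho_{rj}=\frac{p_j^*}{q_r^*}.$$
Then (2) becomes
$$\dot N_j=\gamma_jN_j\,(1-S_j-kB_j),\qquad Y_r(t)=\Big(\sum_{j\in r}\rho_{rj}N_j(t-T_{jr})^{-\alpha}\Big)^{-1/\alpha}.\tag{3}$$
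Here $S_j(t)$ is a fixed convex combination of values $N_j(t-s)$ with $0\le s\le g/\gamma_j$. The term $B_j(t)$ is a fixed convex combination of the $Y_r(t-T_{rj})$ with $r\ni j$. Short traffic in excess of $\theta C_j$ is counted in $B_j$. The equilibrium is $N_j\equiv\theta$.

As a power mean, $Y_r$ lies between the least and the greatest of its arguments. Also,
$$Y_r(t)\le\rho_{rj}^{-1/\alpha}N_j(t-T_{jr})\qquad(j\in r).\tag{4}$$

### 2.3. The threshold

A link whose short flows all have the largest permitted delay, and whose other flows are silent, obeys Hutchinson's equation
$$\dot N(t)=gN(t)\big(1-N(t-1)\big)\tag{5}$$
after rescaling time. Up to translation, (5) has one positive solution $\Phi$ on $\mathbb R$ with $\Phi(-\infty)=0$; see Result II in the Appendix.

If $g\le1/e$, then $\Phi$ increases to $1$ without reaching it, and we set $W=1$. If $g>1/e$, we translate $\Phi$ so that it first reaches $1$ at time $0$. Its first peak is then $W=\Phi(1)>1$. Define
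$$\theta^*(g)=\frac{W}{1+W}.$$
Thus $\theta>\theta^*(g)$ means $kW<1$: the other flows cannot fill a link, even if all of them overshoot by the factor $W$. Result II gives the explicit bound $W\le\exp(g-1+e^{-g})$.

**Table 1.** Results for the class $\mathcal N(\theta,g)$, valid for every $\alpha>0$.

| Parameters | Conclusion | Theorem |
|---|---|---|
| $\theta\ge1/2$, $g\le1$ | Every network is locally stable | 1 |
| $\theta>\theta^*(g)$, any $g$ | Every flow keeps a fixed fraction of its fair rate | 2 |
| $\theta\ge\theta^*(g)$, $g\le2/3$ | Every network is globally stable | 3 |
| $\theta=1/2$, $1/e<g\le1$ | Some two-link network has a large cycle | 4 |
| $1/2\le\theta<\theta^*(g)$, $g\le1$ | Some networks starve flows permanently | 5 |

## 3. Local stability analysis

**Theorem 1.** *If $\theta\ge1/2$ and $g\le1$, the equilibrium of every network in $\mathcal N(\theta,g)$ is locally exponentially stable.*

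*Proof.* We may take $\theta=1/2$. Suppose that the linearization of (3) has a solution $e^{\lambda t}v$ with $v\ne0$ and $\operatorname{Re}\lambda\ge0$. Choose $j$ with $|v_j|$ maximal, and put $z=\lambda/\gamma_j=\xi+i\omega$. The $j$th equation gives
$$\Big|2z+\int e^{-zs}\,d\mu(s)\Big|\le1$$
for a probability measure $\mu$ on $[0,1]$. In particular $|z|\le1$. For $0\le s\le1$,
$$\begin{aligned}\operatorname{Re}\big[e^{-i\omega}(2z+e^{-zs})\big]&=2\xi\cos\omega+2\omega\sin\omega+e^{-\xi s}\cos\big(\omega(1+s)\big)\\&\ge\xi(2\cos1-1)+2\omega\sin\omega+\cos2\omega\\&=1+\xi(2\cos1-1)+2\sin\omega\,(\omega-\sin\omega).\end{aligned}$$
The last expression exceeds $1$ unless $z=0$. Hence $\lambda=0$, and $\sum_{r\ni j}x_r^*\sum_{i\in r}\rho_{ri}v_i=0$ for every $j$. Multiplying by $p_j^*\bar v_j$ and summing over $j$ gives
$$\sum_rx_r^*q_r^*\Big|\sum_{i\in r}\rho_{ri}v_i\Big|^2=0.$$
Each link has a single-link flow, so $v=0$, a contradiction. ∎

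By (1), the bound $g\le1$ is sharp at $\theta=1/2$. For $\theta<1/2$, no $g$ suffices, because $\dot u(t)=-\theta u(t)-(1-\theta)u(t-T)$ is unstable for large $T$.

Short flows must also be confined to one link. Take two identical links, a zero-delay flow through both, and a slow single-link flow of share $\epsilon$ on each. The antisymmetric mode obeys $\dot u(t)=-\gamma\epsilon u(t-T)$, which is unstable for large $T$.

## 4. Global stability analysis

### 4.1. Limit solutions

Fix a solution of (3). Since $\dot N_j\le\gamma_jN_j$, we have $S_j\ge e^{-g}N_j$ for $t\ge g/\gamma_j$. Hence $\limsup N_j\le e^g$. If $N_j(0)\le1$, then $N_j\le e^g$ for all $t\ge0$.

It follows that $\dot N_j/N_j$ is eventually bounded. By (4), $S_j+kB_j$ is then at most a constant multiple of $N_j(t)$, so $\liminf N_j>0$. Define
$$m=\min_j\liminf_{t\to\infty}N_j,\qquad M=\max_j\limsup_{t\to\infty}N_j,\qquad K=1-km,\qquad F=1-kM.$$

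By the Arzelà–Ascoli theorem, forward translates of the solution accumulate at *limit solutions*. These are defined on $\mathbb R$ and take values in $[m,M]$. In one of them a component attains $M$, and in one a component attains $m$. With $g/\gamma_j$ as the unit of time, each component $N$ of a limit solution satisfies
$$g\Big(F-\max_{[t-1,t]}N\Big)\le\frac{\dot N(t)}{N(t)}\le g\Big(K-\min_{[t-1,t]}N\Big).\tag{6}$$

If $N\ge K$ on a half-line $(-\infty,t]$, then $N$ is non-increasing there, and boundedness forces $N(-\infty)=K$. The same reasoning applies to $F$. Thus
$$N\ge K\text{ on }(-\infty,t]\ \Rightarrow\ N\equiv K\text{ there},\qquad N\le F\text{ on }(-\infty,t]\ \Rightarrow\ N\equiv F\text{ there}.\tag{7}$$
In particular $m\le K$ and $F\le M$. If $m=K$, then $M=m=\theta$ and the solution converges.

### 4.2. A guarantee for every flow

**Lemma 1.** *Suppose that $m<K$, and put $\sigma=(K-m)/(1-m)\in(0,1]$.*

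*(a) If $W=1$, then $M\le K$. A component of a limit solution that equals $K$ at some time equals $K$ at all earlier times.*

*(b) If $W>1$, then $M\le KW^\sigma$, and*
$$\log\frac MK\le gK\int_{-1}^0\big(1-\Phi(s)^\sigma\big)\,ds.\tag{8}$$

*Proof.* For a component $N$ of a limit solution, put $Z=1-(K-N)/\sigma$. Then $Z\ge m$. Also $Z\ge N$ whenever $m\le N\le K$, as one checks at the two endpoints. By (6),
$$\dot Z\le gZ\Big(1-\min_{[t-1,t]}Z\Big)\qquad\text{wherever }Z<1.$$
So Result I applies with $\Psi=\Phi$. If $W=1$, it shows that $N(t)\ge K$ implies $N\ge K$ on $(-\infty,t]$. Part (a) now follows from (7).

For (b), we may assume that $N(0)=M>K$. Since $\dot N(0)=0$, (6) shows that there is a last time $t_1\in[-1,0)$ with $N(t_1)=K$. Result I gives $Z(t_1+s)\ge\Phi(s)$ for $s\le0$. Hence, for $t\le0$,
$$\frac{d}{dt}\log N(t)\le\sigma g\big(1-\Phi(t-t_1-1)\big)=\sigma\frac d{dt}\log\Phi(t-t_1).$$
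Integrating forward from $t_1$ gives $M\le KW^\sigma$. Integrating backward gives $N(t_1+s)\ge K\Phi(s)^\sigma$ for $s\le0$. Substituting this last bound in (6) and integrating over $[t_1,0]$ gives (8). ∎

**Theorem 2.** *Let $g>0$ and $\theta>\theta^*(g)$. On every network in $\mathcal N(\theta,g)$, every flow of every solution satisfies*
$$\frac{(1-kW)e^{-gW}}{\theta}\le\liminf_{t\to\infty}\frac{x_r(t)}{x_r^*}\le\limsup_{t\to\infty}\frac{x_r(t)}{x_r^*}\le\frac W\theta .$$

*Proof.* Either $M=\theta$ or Lemma 1 applies. In both cases $M\le W$, so $F\ge1-kW>0$. Take a component of a limit solution with $N(0)=m$. Since $\dot N(0)=0$, (6) gives $\max_{[-1,0]}N\ge F$. It also gives $\dot N/N\ge-gW$. Therefore $m\ge(1-kW)e^{-gW}$. All limit points of $Y_r$ lie in $[m,M]$. ∎

Theorem 2 does not require the equilibrium to be stable.

### 4.3. Convergence up to the threshold

**Theorem 3.** *If $g\le2/3$ and $\theta\ge\theta^*(g)$, the equilibrium of every network in $\mathcal N(\theta,g)$ is globally asymptotically stable. In particular, this holds for $\theta=1/2$ and $g\le1/e$.*

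*Proof.* By Theorem 1, it suffices to prove convergence. We may take $\theta=\theta^*(g)$. Then $k=1/W\ge0.835$ by Result II.

*Step 1: we show that $m\ge F$.* This is clear if $F\le0$, and it follows from (7) if $F=M$. Otherwise, put $y=\log(N/F)$ for a component $N$ of a limit solution. By (6) and the convexity of the exponential,
$$\dot y(t)\ge-g\,\frac{M-F}{\log(M/F)}\,\max_{[t-1,t]}y\qquad\text{wherever }y(t)>0.$$
The logarithmic mean of $\sqrt M$ and $\sqrt F$ is at most their arithmetic mean. Using this, the Cauchy–Schwarz inequality and $kM+F=1$, we get
$$g\,\frac{M-F}{\log(M/F)}\le\frac g4\big(\sqrt M+\sqrt F\big)^2\le\frac g4\Big(1+\frac1k\Big)<0.367<\frac1e.$$
Apply Result I with $Z=1-y$, $a\equiv1/e$ and $\Psi(s)=1-e^{-s}$. It shows that $y(t)\le0$ implies $y\le0$ on $(-\infty,t]$. By (7), $y(t)=0$ in that case. Hence $m\ge F$.

It remains to exclude $m<K$, so suppose that this holds.

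*Step 2: the case $W>1$.* Put $\ell=m/K\in(0,1)$. Then
$$K=\frac1{1+k\ell},\qquad\frac{1-\sigma}\sigma=\frac{k\ell}{1-\ell}.$$
Let $\phi=\Phi(s)$ with $-1\le s\le0$. By Result II, $0.659\le\phi\le1$. Bernoulli's inequality $\phi^{-\sigma}\le1+\sigma(\phi^{-1}-1)$ gives
$$K(1-\phi^\sigma)\le\frac{(1-\ell)(1-\phi)}{(1+k\ell)(1-\ell+k\ell\phi)}.$$
The denominator is concave in $\ell$ and equals $1$ at $\ell=0$. At $\ell=1$ it equals $(1+k)k\phi\ge1.835\cdot0.835\cdot0.659>1$. So it is at least $1$ throughout.

Since $g\int_{-1}^0(1-\Phi)=\log W$, inequality (8) yields
$$M\le KW^{1-\ell}<K\big(\ell+(1-\ell)W\big).$$
Multiplying by $k=1/W$ gives $kM<km+K-m=1-m$. This says that $F>m$, contrary to Step 1.

*Step 3: the case $W=1$.* Here $k=1$. Lemma 1(a) and Step 1 give $M=K=1-m$. Take a limit solution with $N_j(0)=M$. By Lemma 1(a), $N_j\equiv M$ on $(-\infty,0]$, so (3) gives $B_j(0)=m$. However, each $Y_r(-T_{rj})$ with $r\ni j$ is a power mean of numbers that are at least $m$, and one of them is $N_j(-T_r)=M>m$. Hence $B_j(0)>m$, a contradiction. ∎

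## 5. Non-linear dynamics below the threshold

All networks in this section are locally stable, by Theorem 1. We specify them through their delays, their gains $\gamma_j$, and their equilibrium rates and prices. Any positive rates and prices are realized by taking $w_r=(x_r^*)^\alpha q_r^*$ and $C_j=\sum_{r\ni j}x_r^*$.

### 5.1. A large cycle on two links

Take two links, each shared equally between its own single-link flow and one common long flow. The three round-trip times are $1$, $0$ and $T$, and the long flow has zero return delays. With gains $g$ and $\Gamma$, system (3) reads
$$\begin{aligned}\dot N(t)&=gN(t)\big(1-N(t-1)-Y(t-T)\big),\\ \dot U(t)&=\Gamma U(t)\big(1-U(t)-Y(t-T)\big),\\ Y&=\big((1-\rho)N^{-\alpha}+\rho U^{-\alpha}\big)^{-1/\alpha}.\end{aligned}\tag{9}$$
Here $\rho$ is the second link's share of the equilibrium route price. This network lies in $\mathcal N(1/2,g)$. For $\rho=0$, its first equation is the model of Section 2.1.

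**Theorem 4.** *Let $1/e<g\le1$ and $\varepsilon>0$. For suitable $T$, $\rho$ and $\Gamma$, system (9) has a periodic solution along which each ratio $x_r/x_r^*$ falls below $\varepsilon$ and rises above $2-\varepsilon$.*

*Proof.* We choose $\beta$ small, $T$ large, $\rho$ small and $\Gamma$ large, in that order. The constants $L$, $c$, $c'$, and those implied by $\asymp$ and $O(\cdot)$, do not depend on $T$, $\rho$ or $\Gamma$.

Let $\mathcal K$ be the closed convex set of continuous data $\big(N|_{[-1,0]},U(0),Y|_{[-T,0]}\big)$ satisfying
$$\beta e^{gs}\le N(s)\le\beta,\qquad\tfrac12\le U(0)\le1,\qquad0\le Y\le2\beta,\qquad\int_{-T}^0Y\le\frac{5\beta}g.$$
Solve (9) from these data, using the formula for $Y$ only at positive times. Then $N,Y\le e$ and $U\le1$, so $|\dot N/N|\le2e$.

*The interval $[0,T]$.* By Result III(b), $N$ is uniformly as close as we wish to a translate $\Phi(\cdot-t_0)$, where $t_0$ is bounded independently of $T$. For $0\le a\le b\le T-1$, the first equation of (9) gives
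$$\int_a^b(N-1)=\frac1g\log\frac{N(a+1)}{N(b+1)}-\int_{a+1}^{b+1}Y(t-T)\,dt.$$
The last integral is at most $5\beta/g$. Also $N(t_0+1)$ is close to $W>1$, and $N$ is close to $1$ after some time $L>t_0$. Finally $U\ge1/2$, so $Y=N+O(\rho)$. Therefore, for some $c>0$,
$$\int_{t_0}^b(Y-1)\ge c\quad(L\le b\le T-1),\qquad\Big|\int_a^b(Y-1)\Big|\le\frac1c\quad(0\le a\le b\le T).\tag{10}$$

*The interval $[T,2T+L]$.* The first bound in (10) gives $U\le e^{-c\Gamma}$ on $[T+L,2T-1]$. By (4), we can choose $\Gamma$ so that
$$Y\le T^{-2}\quad\text{on }[T+L,2T-1].\tag{11}$$
On $[T,2T]$, put $E(t)=\exp\big(g\int_0^{t-T}(1-Y)\big)$. The second bound in (10) gives $E\asymp1$, and so
$$\frac d{dt}\frac{E}{N}=gE(t)\frac{N(t-1)}{N(t)}\asymp1.$$
Thus $N(2T)\asymp1/T$. Since $\dot N/N$ is bounded, $N\asymp1/T$ on $[2T-1,2T+L]$.

If $U(2T+L)<1/T$, integrate $\dot U/U$ from the last time at which $U=1/T$, and use (10). For $\Gamma\ge\log T$, we obtain $U(2T+L)\ge e^{-c'\Gamma}$ in either case.

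*The return.* By (11), $Y(t-T)\le T^{-2}$ on $[2T+L,3T-1]$. So $N$ grows at a logarithmic rate between $g/2$ and $g$ until it reaches $\beta$, at a time $P$ with $P-2T\asymp\log T$. While $U\le1/2$, it grows at a logarithmic rate of at least $\Gamma/4$. Hence $U\ge1/2$ from time $2T+L+4c'<P$ until $3T-1$, when it is close to $1$.

On $[P-T,2T-1]$ we have (11), and on $[2T-1,P]$ we have $Y\le2N\le2\beta$. Consequently
$$\int_{P-T}^PY\le\frac{4\beta}g+O(1/T)\le\frac{5\beta}g.$$
The data at time $P$ therefore lie in $\mathcal K$.

The return map is continuous, because $N$ crosses $\beta$ transversally. Its image is relatively compact, because the returned functions are uniformly Lipschitz. Schauder's theorem gives a fixed point, and hence a periodic solution of (9). Along it, each of $N$, $U$ and $Y$ falls below $\varepsilon/2$ and rises above $1-\varepsilon/2$, if $T$ is large enough. ∎

Theorems 3 and 4 identify $1/e$ as the exact global threshold at $\theta=1/2$.

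### 5.2. Starvation

**Theorem 5.** *Let $g\le1$, $1/2\le\theta<\theta^*(g)$ and $\varepsilon>0$. There are a network in $\mathcal N(\theta,g)$ and a set of flows, carrying more than a fraction $1-\varepsilon$ of its multi-link traffic at equilibrium, with the following property. For a non-empty open set of initial data, each of these flows satisfies $x_r(t)\le\varepsilon x_r^*$ for all large $t$.*

In the construction, a chain of successively faster links amplifies an overshoot until it is almost $W$. One flow carries the resulting pulse through a sequence of very fast links, which we call gates. Each gate is briefly overloaded and blocks another flow. The gates are timed so that they produce the next pulse.

*Proof.* The hypothesis gives $kW>1$ and $g>1/e$. Increasing $\theta$ slightly, we may assume that $k<1$. We may also decrease $\varepsilon$, and we take $1/\varepsilon$ to be an integer. The last three constants to be chosen are $P$ (large), $\varepsilon$ (small) and $\Gamma$ (large), in that order. All terms $O(\varepsilon)$ are uniform in $\Gamma$.

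*Step 1: an ideal chain.* Consider the equations
$$\dot N_i(t)=\frac g{\tau_i}N_i(t)\big(1-N_i(t-\tau_i)-f_i(t)\big),\tag{12}$$
with $N_i\equiv1$ for $t\le0$. Let $f_i=kN_{i-1}$ on a *window* $I_{i-1}$, and $f_i=0$ elsewhere. Take $I_0=\emptyset$ and $\tau_1=1$, so that $N_1\equiv1$. We claim that there are delays $\tau_i\le1$ and successive compact intervals $I_1,\dots,I_n\subset[2,\infty)$ such that, for some $\nu>0$,
$$kN_n\ge1+2\nu\quad\text{on }I_n.\tag{13}$$

Fix $\chi\in(1,kW)$. Suppose that $kN_i$ takes a value $\sigma\in[k,1)$ at a time $t\ge2$ after $I_{i-1}$. Take $I_i=[t,t+h]$ with $h$ small, and then take $\tau_{i+1}$ much smaller than $h$. By Result III(a), $N_{i+1}$ is as close as we wish to $1-\sigma$ during the last delay interval of $I_i$. By Result III(c) and continuous dependence, $kN_{i+1}$ later exceeds $\chi\sigma$.

Start from $\sigma=k$ and repeat. After finitely many steps, $kN_i$ reaches or exceeds $1$. If it only reaches $1$, one more step with $\sigma$ close to $1$ suffices. This proves (13).

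*Step 2: the pulse.* By Result II, we can choose $\delta>0$ and $\Delta\in(0,1/100)$ such that $W-4\delta>1/k$ and
$$\Phi(s)\le W-4\delta\ \text{ for }|s-1|\ge\tfrac1{100},\qquad\Phi(s)\ge W-\tfrac\delta2\ \text{ for }|s-1|\le\Delta.$$
Let $\beta<1$ be given by Result III(b) for the accuracy $\delta/4$.

Add an equation (12) with index $n+1$ and a small delay $\tau_{n+1}=\tau$. Let $\hat I_i$ be the open $\tau/2$-neighborhood of $I_i$. Consider any solution of (12) with $N_i\le e$ and $0\le f_i\le e$ that has the following two properties, relative to some time $s$.

- The loads follow the *schedule*: $f_i=kN_{i-1}+O(\varepsilon)$ on $s+I_{i-1}$, and $f_i=O(\varepsilon)$ outside $s+\hat I_{i-1}$.
- Each $N_i$ is within $\eta$ of $1$ from time $s-1$ until $s+\hat I_{i-1}$ begins.

Take $\tau$ and $\eta$ small. Gronwall's inequality for the first $n$ equations, together with (13), gives $f_{n+1}\ge1+\nu$ on $s+I_n$. During the preceding time $\tau/2$, we have $N_{n+1}\le(1+\eta)e^\eta\le1/k$. On $s+I_n$, it decays at a logarithmic rate of at least $g\nu/\tau$. Let $u$ be the right endpoint of $s+\hat I_n$. For small $\tau$, we obtain
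$$N_{n+1}\le1/k\ \text{ on }[s,u],\qquad N_{n+1}\le\beta\ \text{ on }[u-\tau,u].\tag{14}$$

Result III(b) now gives a time $t^*>u$, which we call a *pulse*, such that
$$\Big|N_{n+1}(t)-\Phi\Big(1+\frac{t-t^*}\tau\Big)\Big|\le\frac\delta4\tag{15}$$
for $t\ge u$, for as long as $f_{n+1}\le\beta$. The logarithmic derivatives in (12) are bounded, so $N_{n+1}(u)$ is bounded below. Hence $t^*\le s+\Lambda$, for a constant $\Lambda\ge1$ that does not depend on $P$, $\varepsilon$ or $\Gamma$.

*Step 3: the network.* Let $P\ge8\Lambda$ and $T=3P/2$. For $0\le i\le n$, let $\mathcal D_i$ consist of the multiples of $\Delta\tau$ in $[2\Lambda,P+4\Lambda]$ whose distance from $P+I_i$ is at least $0.4\tau$. For $i=0$, no multiples are excluded. The network has the following parts.

- **Chain links** $A_1,\dots,A_{n+1}$. Link $A_i$ has gain $g/\tau_i$ and equilibrium price $\varepsilon^i$. It has a single-link flow with round-trip time $\tau_i$ and share $\theta$.
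- **Classes** $0,\dots,n$. Class $i$ has total equilibrium rate $\varepsilon^i$, split into flows of rate $\varepsilon^{n+2}$ with zero delays. Each such flow uses $A_{i+1}$, uses $A_i$ if $i\ge1$, and has a gate of its own for every offset $D\in\mathcal D_i$.
- **The trigger.** This flow has equilibrium rate $\varepsilon^{n+1}$ and round-trip time $T$. It uses every gate, with forward delay equal to that gate's offset. It also uses $A_{n+1}$, with return delay $0$.
- **Gates.** These links have gain $\Gamma$, and equal equilibrium prices that sum to $\varepsilon^{n+2}$. Each has a zero-delay single-link flow of share $\theta'$, where $(1-\theta')/\theta=1/(W-2\delta)$.

Since $W-2\delta>1/k$, we have $\theta'>\theta$. The network therefore belongs to $\mathcal N(\theta,g)$.

We shall use initial data with all $N_j\le1$, so all $N_j$ and $Y_r$ remain at most $e$. Link $A_i$ obeys (12), where $f_i$ is $k$ times the mean of $Y_r$ over class $i-1$, plus $O(\varepsilon)$.

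For $i\ge1$, a flow of class $i$ pays a fraction $1-O(\varepsilon)$ of its equilibrium price at $A_i$. So $Y_r\le N_i+O(\varepsilon)$ always. Moreover $Y_r=N_i+O(\varepsilon)$ whenever the other arguments of its power mean are bounded below independently of $\varepsilon$. The same statements hold for the trigger, whose normalized rate we denote by $Y_*$, with $N_{n+1}$ in place of $N_i$.

*Step 4: the gates.* For a gate with offset $D$, let $V(t)\le1$ be the fraction of its capacity used by its single-link flow at time $t+D$. Its variable in (3) at that time is $\theta V(t)/\theta'$. For $t\ge-D$,
$$\dot V=\Gamma V(1-V-H),\qquad H(t)=\frac{Y_*(t)}{W-2\delta}+O(\varepsilon).$$
Call $V$ *open* when $V\ge\delta/6$.

Suppose that (15) holds within $\tau/100$ of each pulse, and that $N_{n+1}\le W-3.5\delta$ at other times. Since $1<W-2\delta<3$, we have $H\le1+3\delta$ near the pulses and $H\le1-\delta/3$ elsewhere.

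While $V\le\delta/6$, its logarithmic derivative is thus at least $-19\Gamma\delta/6$ near a pulse, and at least $\Gamma\delta/6$ elsewhere. A pulse lasts $\tau/50$, so recovery takes at most $19\tau/50$. If $V$ is open initially, it follows that
$$V\text{ is open at all times at distance at least }0.4\tau\text{ from every pulse.}\tag{16}$$

Suppose also that successive pulses are between $P$ and $P+\Lambda$ apart. The trigger at time $t$ depends on the values $V(t-T)$. If $|t-t^*|\le\Delta\tau$ for a pulse $t^*$, all of these are open, by (16) and $T=3P/2$. Then $Y_*=N_{n+1}+O(\varepsilon)$, and so $H\ge1+\delta/3$. Therefore
$$V\le e^{-\Gamma\delta\Delta\tau/3}\quad\text{on }[t^*,t^*+\Delta\tau].$$
By (4), for large $\Gamma$, the flow that owns this gate has $Y_r\le\varepsilon/2$ on $t^*+D+[0,\Delta\tau]$. Taking all offsets together, each flow of class $i$ satisfies
$$Y_r\le\varepsilon/2\quad\text{on }[t^*+3\Lambda,\ t^*+P+4\Lambda]\setminus\big(t^*+P+\hat I_i\big).\tag{17}$$
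The derivation of (17) uses information about $N_{n+1}$ only up to time $t^*+\tau$.

*Step 5: each pulse produces the next.* Take any initial data in which
$$\beta/2<N_{n+1}<\beta,\qquad c_0<N_i<2c_0\quad(i\le n),$$
and in which each gate's single-link flow uses a fraction of its capacity strictly between $1/2$ and $1$. These data form an open set.

For a small constant $c_0$, the bound $f_{n+1}\le N_n+O(\varepsilon)$ keeps $f_{n+1}$ below $\beta$ for as long as we wish. Result III(b) then gives a first pulse $t_0$, with (15) valid until $t_0+3\Lambda$. Neither $c_0$ nor the bound on $t_0$ depends on $P$, $\varepsilon$ or $\Gamma$.

Assume that pulses $t_0,\dots,t_l$ have been produced, and that:

- the suppositions of Step 4 hold until $t_l+3\Lambda$;
- the bound $f_{n+1}\le\beta$ underlying (15) for the pulse $t_l$ lasts until that time;
- all $N_i\ge c_1$ on $[t_l+3\Lambda-1,t_l+3\Lambda]$.

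Here $c_1>0$ is independent of $l$, $P$, $\varepsilon$ and $\Gamma$. For $l=0$, such a lower bound follows from the bounded logarithmic derivatives in (12).

Put $s=t_l+P$. By (17), $f_i=O(\varepsilon)$ on $[t_l+3\Lambda,s+4\Lambda]$ outside $s+\hat I_{i-1}$. So (15) persists until $s+\hat I_n$ begins. If $P$ is large, Result III(a) shows that each $N_i$ is within $\eta$ of $1$ from time $s-1$ until $s+\hat I_{i-1}$ begins. The bounded logarithmic derivatives then give $N_i\ge c_1$ on $[s,s+4\Lambda]$, provided that $c_1$ was chosen small enough.

Now let $t\in s+I_i$ and $D\in\mathcal D_i$. The time $t-D$ lies in $[t_l-4\Lambda,s-\Lambda]$ and is at least $0.4\tau$ from $t_l$. By (16), every gate of class $i$ is open at time $t$. Hence $f_{i+1}=kN_i+O(\varepsilon)$ on $s+I_i$.

The loads therefore follow the schedule until $s+4\Lambda$, and Step 2 gives a pulse $t_{l+1}\in[s,s+\Lambda]$. Since $t_{l+1}+3\Lambda\le s+4\Lambda$, (14) and (15) establish the three assumptions for $l+1$.

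The pulses thus continue forever, and the intervals $[t_l+3\Lambda,t_l+P+4\Lambda]$ cover $[t_0+3\Lambda,\infty)$. Class $0$ has no window, so (17) gives
$$x_r/x_r^*=Y_r/\theta\le\varepsilon$$
for all its flows on this half-line. Its share of the equilibrium multi-link traffic is $\big(\sum_{i=0}^{n+1}\varepsilon^i\big)^{-1}>1-\varepsilon$. ∎

For $\alpha=1$, both constructions can be realized with every weight equal to $1$, as in [1]. Choose $\rho$, $\theta$ and $W-2\delta$ rational, and multiply all weights and prices by a common denominator. Then replace each flow of integer weight $w$ by $w$ identical flows.

## 6. Contributions

We determined how much fast, single-link traffic a network of Fair dual controllers needs in order to tolerate arbitrary delays on its other flows. For $g\le2/3$, every network in $\mathcal N(\theta,g)$ is globally stable if and only if $\theta\ge\theta^*(g)$. For $g\le1$, the same curve separates a uniform guarantee for all flows from the possibility of permanent starvation.

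The curve does not depend on $\alpha$. In particular, Proportional fairness gives no worst-case protection against large oscillations on a network, despite its super-critical bifurcation in the two-user model. If only half of each link's traffic is known to be short, the safe design rule is $g\le1/e$, whereas linearization permits $g\le1$.

Some questions remain open. For $2/3<g\le1$ and $\theta>\theta^*(g)$, we proved uniform bounds on the rates but not convergence. For $g>1$, we did not show that Theorem 2 is sharp. Our examples use some zero delays and widely separated scales, and they do not have the particular TCP weights $w_r=T_r^{-2}$.

## Appendix

**Result I.** *Let $s_0<s_1\le\infty$. Let $\Psi:(-\infty,s_1)\to(-\infty,1)$ be non-decreasing and locally Lipschitz, with $\Psi(s)\to1$ as $s\to s_1$. Suppose that*
$$\dot\Psi(s)=a(\Psi(s))\big(1-\Psi(s-1)\big)\qquad(s_0<s<s_1),$$
*where $a$ is continuous and positive on $[\Psi(s_0),1]$. Let $Z\ge\Psi(s_0)$ be a $C^1$ function on $(-\infty,t_1]$ with $Z(t_1)\ge1$, such that*
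$$\dot Z(t)\le a(Z(t))\Big(1-\min_{[t-1,t]}Z\Big)\qquad\text{wherever }Z(t)<1.$$
*Then $Z(t_1-s)\ge\Psi(s_1-s)$ for all $s>0$. If $s_1=\infty$, the right side is read as $1$.*

*Calculations.* Where $Z<1$, define the phase $\varphi\in[s_0,s_1)$ by $Z=\Psi(\varphi)$. It suffices to prove $\dot\varphi\le1$, because $Z$ then needs a time of at least $s_1-\varphi$ to reach $1$. The hypotheses give
$$\dot\varphi(t)\le\frac{1-\min_{[t-1,t]}Z}{1-\Psi(\varphi(t)-1)}.\tag{18}$$

For $c<s_1$, let $v(c)$ be the least number $v\ge1$ such that $\dot\varphi\le v$ whenever $\varphi\le c$. By (18), $v(c)$ is finite and $v(s_0)=1$.

Fix $c^*<s_1$. Suppose that $v(c)=1$ and $c+h\le c^*$, and put $v=v(c+h)$. The phase has speed at most $1$ below $c$, and at most $v$ between $c$ and $c+h$. So if $\varphi(t)\le c+h$, then $\varphi(t)$ exceeds the least phase on $[t-1,t]$ by at most
$$1+h(1-1/v)\le1+h(v-1).$$
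By (18), $v\le1+Ah(v-1)$, where $A$ depends only on $\Psi$, $s_0$ and $c^*$. If $Ah<1$, this forces $v=1$. Finitely many such steps give $v(c^*)=1$. ∎

The next result collects properties of (5). The dichotomy at $1/e$ is classical [7]. We use Wright's theorem [17]: for $0<g\le3/2$, the equilibrium $1$ of (5) is globally asymptotically stable among positive solutions.

**Result II.** *The solution $\Phi$ exists and is unique up to translation. It reaches $1$ if and only if $g>1/e$. In that case,*
$$\log W\le g-1+e^{-g},\qquad-\log\Phi(-1)\le g-e^{-g}+e^{-2g}.$$
*In particular, $1/W\ge0.835$ and $\Phi(-1)\ge0.659$ for $1/e<g\le2/3$. If $1/e<g\le1$, then $\Phi(s)<W$ for $s\ne1$, and $\Phi(\infty)=1$.*

*Calculations.* The linearization of (5) at $0$ has the single characteristic root $g$. So $\Phi$ is the positive branch of a one-dimensional unstable manifold [5]. It increases until one time unit after it first reaches $1$. If it never reaches $1$, it increases to $1$.

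Let $g\le1/e$, and put $y=-\log\Phi$. Near $-\infty$ we have $0<-\dot y<y$. If this holds before time $t$, then $0<y(t-1)<ey(t)$, and so $0<-\dot y(t)\le gy(t-1)<y(t)$. The inequality therefore persists, and $y$ stays positive.

Let $g>1/e$. If $\Phi<1$ everywhere, then $y=1-\Phi$ is a positive solution of $\dot y(t)=-b(t)y(t-1)$ with $b(t)\to g$. This is impossible, since all solutions of such an equation oscillate when $\liminf b>1/e$ [4].

The two estimates follow by inserting $\Phi(s)\ge e^{gs}$, valid for $s\le0$, into
$$\log W=g\int_{-1}^0(1-\Phi),\qquad-\log\Phi(-1)=g\int_{-2}^{-1}(1-\Phi).$$
The resulting bounds increase with $g$. At $g=2/3$, they are less than $0.1801$ and $0.4169$.

Finally, let $g\le1$, $x=\log\Phi$ and $h=\log W$. The function $x$ decreases just after time $1$. Suppose that it first returns to $h$ at a time $t^*>1$. Then $\dot x\ge1-e^h$ up to $t^*$. A negative minimum occurs one time unit after a zero, so $x\ge1-e^h$ on $[0,t^*]$.

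Since $\dot x(t^*)\ge0$, we have $x(t^*-1)\le0$, and hence $t^*>2$. Integrating over $[t^*-1,t^*]$ gives $h\le1-\exp(1-e^h)$. This contradicts the inequality $1-e^{-u}<\log(1+u)$ at $u=e^h-1>0$. The limit $\Phi(\infty)=1$ follows from Wright's theorem. ∎

**Result III.** *Let $1/e<g\le1$ and $\eta>0$. Consider positive solutions of*
$$\dot N(t)=gN(t)\big(1-N(t-1)-f(t)\big),\qquad f\ge0.$$

*(a) Given $\sigma\in[0,1)$ and $c>0$, there are $\beta>0$ and $L$ with the following property. If $c\le N\le e$ on $[-1,0]$ and $|f-\sigma|\le\beta$ on $[0,t_1]$, then $|N-(1-\sigma)|\le\eta$ on $[L,t_1]$.*

*(b) There are $\beta>0$ and $A$ with the following property. If $N\le\beta$ on $[-1,0]$ and $f\le\beta$ on $[0,t_1]$, then $|N(t)-\Phi(t-t_0)|\le\eta$ on $[-1,t_1]$, for some $t_0$ with $0<t_0\le A(1+|\log N(0)|)$.*

*(c) If $0<\sigma<1$, $N\equiv1-\sigma$ on $[-1,0]$ and $f\equiv0$, then $\max N\ge W^\sigma\ge\sigma W$.*

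*Calculations.* (a) Take $\beta\le(1-\sigma)/2$. The argument of Section 4.1 bounds $N$ above, and hence bounds $|\dot N/N|$. Since $N$ increases whenever $N(t-1)<(1-\sigma)/2$, it also has a uniform positive lower bound.

If the claim failed, translates of counterexamples would converge to a solution on $(-\infty,0]$ with $f\equiv\sigma$. This solution would be bounded above and away from zero, with $N(0)\ne1-\sigma$. But $N/(1-\sigma)$ solves (5) with gain $g(1-\sigma)\le1$. By Wright's theorem, the equilibrium attracts compact sets of positive data uniformly. So the solution is identically $1-\sigma$, a contradiction.

(b) Extend $f$ by zero after $t_1$, and take $\beta\le1/4$. Until $N$ reaches $1/2$, its logarithmic derivative lies in $[g/4,g]$. Choose $t_0$ so that $N$ and $\Phi(\cdot-t_0)$ first reach $1/2$ together. This gives the bounds on $t_0$.

As $\beta\to0$, every locally uniform limit of $N(\cdot+t_0)$ is a positive solution of (5) that vanishes at $-\infty$. By our normalization, it equals $\Phi$. The convergence is uniform on the left by the growth estimate, and on the right by (a) with $\sigma=0$.

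(c) Put $\Psi=1-(1-N)/\sigma$ for $s\ge0$, and $\Psi=0$ for $s\le0$. Until it reaches $1$, this function satisfies the hypotheses of Result I with $s_0=0$ and $a(z)=g(1-\sigma+\sigma z)$. Since $a(z)\ge gz$ on $[0,1]$, we may take $Z=\Phi$ and $t_1=0$. It follows that $s_1<\infty$, and that $\Psi(s_1+s)\le\Phi(s)$ for $s\le0$. Therefore
$$\log N(s_1+1)=g\sigma\int_{-1}^0\big(1-\Psi(s_1+s)\big)\,ds\ge\sigma\log W.$$
Finally, $W\le e$ gives $W^{\sigma-1}\ge e^{\sigma-1}\ge\sigma$. ∎
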